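# Rounds versus Queries in Implicit Sensing of Fourier Sparse Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function with $s$ nonzero Fourier coefficients depends on $r=\widetilde O(\sqrt s)$ hidden parities. The paper *Implicit Sensing for Fourier Sparse Boolean Functions* gives a sampler that finds $r$ and draws labelled examples of the underlying $r$-variable function without identifying these parities. It makes $\widetilde O(s^4)$ non-adaptive queries.

We ask what such a sampler must cost, and find that the answer depends on the number of rounds of adaptivity. For every $k\ge1$, the cost with $k$ rounds is $\widetilde\Theta(s^{1+1/(2k)})$, after which one query per sample suffices. In contrast, learning the function up to a change of basis costs $\widetilde\Theta(s^{3/2})$ for any number of rounds. We deduce a tight adaptivity hierarchy for a natural affine-invariant property: testing "sparsity at most $s$ and dimension at most $r$" in $k$ rounds takes $\widetilde\Theta(s\cdot\min\{s,1/\epsilon\}^{1/(2k)}+1/\epsilon)$ queries for the worst $r$. The upper bound builds a model of the function from a small restriction and uses the scarcity of directions of low influence. The lower bound is a round elimination argument for layered addressing functions.

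## 1 Introduction

Sparsity and dimension are two basic measures of the Fourier spectrum of a Boolean function. Write $f:\mathbb F_2^n\to\{-1,+1\}$ as
$$f(x)=\sum_{\alpha}\widehat f(\alpha)\chi_\alpha(x),\qquad \chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}.$$
We call $f$ *$s$-sparse* if $|\mathrm{supp}(\widehat f)|\le s$. Its *Fourier dimension* $\dim f$ is the dimension of the span of this support. The subspace orthogonal to the support is the space of periods,
$$K_f=\{a: f(x+a)=f(x)\text{ for all }x\}.$$

Let $r=\dim f$, and let $y_1,\dots,y_r$ be a basis of a complement of $K_f$. The function $f^*(b)=f(\sum_i b_iy_i)$ on $\mathbb F_2^r$ determines $f$ up to an invertible linear map. A pair $(b,f^*(b))$ with $b$ uniform is a *coset sample*. It is a random leaf of an optimal non-adaptive parity decision tree for $f$.

The paper *Implicit Sensing for Fourier Sparse Boolean Functions*, cited below as [IS], is built around a subroutine that produces these samples. On an $s$-sparse input, it returns $r$ and $\lambda$ coset samples after $\widetilde O(s^4+\lambda s^2)$ non-adaptive queries. This removes the ambient dimension from any linear-invariant question about $f$, so it is natural to ask for its true cost.

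> **Problem Statement:** Given query access to an $s$-sparse Boolean function, how many queries are needed to find its Fourier dimension and produce coset samples? Does adaptivity help?

A *$k$-round* algorithm makes its queries in $k$ batches, each of which may depend on the answers to earlier batches. Thus $k=1$ means non-adaptive.

**Related Work.** Sanyal (2019) proved that $\dim f=O(\sqrt s\log s)$. One can therefore restrict $f$ to a random subspace of about this dimension and learn the restriction as in Haviv & Regev (2016). This takes $\widetilde O(s^{3/2})$ non-adaptive queries, and it is the best classical bound that we can extract from earlier work. With quantum examples, Ye (2026) learns $f$ completely from $\widetilde O(s)$ copies.

Gopalan et al. (2011) introduced the testing of sparsity and of dimension. Without a sparsity bound, testing dimension $r$ needs $\Omega(2^{r/2})$ queries, and Chen (2026) gives a nearly matching tester.

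Canonne & Gur (2018) proved adaptivity hierarchies in property testing, using a different property for each number of rounds. They asked for a hierarchy witnessed by a single property. Remark 5.2 gives one that is affine-invariant, at a distance parameter that tends to zero with $s$.

**Our Contributions.** We determine the cost for every number of rounds. The exponent of $s$ is $3/2,\ 5/4,\ 7/6,\dots$, and $O(\log s)$ rounds give $\widetilde\Theta(s)$. Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polynomial in $\log s$, and in $\log(1/\epsilon)$ when $\epsilon$ is present. These factors do not depend on $k$ or $n$.

**Theorem 1.1. (Upper bound)** *For every $k\ge1$ there is a $k$-round algorithm with the following guarantee. Given $s$, $\lambda$ and query access to an $s$-sparse Boolean function $f$, it makes $\widetilde O(s^{1+1/(2k)})+\lambda$ queries. With probability at least $0.99$ it outputs $\dim f$, a basis of a complement of $K_f$, and $\lambda$ independent coset samples.*

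**Theorem 1.2. (Lower bound)** *Let $n\ge C\sqrt s$ for a large constant $C$. A $k$-round algorithm that outputs $\dim f$ with probability at least $2/3$, for every $s$-sparse Boolean $f$ on $\mathbb F_2^n$, makes $\Omega(s+s^{1+1/(2k)}/\log^5 s)$ queries.*

The length of a coset sample reveals $\dim f$, so this bound applies to every sampler. The next result makes no promise about $f$. Let $\mathcal P_{s,r}$ be the class of $s$-sparse Boolean functions of dimension at most $r$.

**Theorem 1.3. (Adaptivity hierarchy)** *Let $0<\epsilon\le1/4$ and $k\ge1$. The $k$-round query complexity of $\epsilon$-testing $\mathcal P_{s,r}$ in Hamming distance, in the worst case over $r$ and $n$, is*
$$\widetilde\Theta\Big(s\cdot\min\{s,1/\epsilon\}^{1/(2k)}+1/\epsilon\Big).$$

Finally, from two rounds on, sampling from $f^*$ is polynomially cheaper than learning it.

**Theorem 1.4. (Implicit learning)** *Identifying an $s$-sparse Boolean function up to an invertible linear map takes $\widetilde\Theta(s^{3/2})$ queries, for every number of rounds.*

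Our results concern queries only, and our decoding steps use exhaustive search. The sampler of [IS] also handles the large spectrum of an arbitrary function, whereas Theorem 1.1 concerns sparse inputs.

## 2 Preliminaries

We use the following notation and elementary facts.

- Logarithms are to base two, $s\ge2$, and $\ell=\log(2s)$. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$. "$\epsilon$-far" means at distance at least $\epsilon$.
- The *influence* of a direction $a$ is
$$\|a\|_f=\Pr_x[f(x)\ne f(x+a)]=\sum_{\langle\alpha,a\rangle=1}\widehat f(\alpha)^2 .$$
It is subadditive and vanishes exactly on $K_f$. If $a$ is a period of $g$, then $\|a\|_f\le2\,\mathrm{dist}(f,g)$.
- A subspace is *$\delta$-flat* if all its vectors have influence at most $\delta$. A subspace of average influence $\tau$ is $2\tau$-flat, because $\|a\|_f\le\|u\|_f+\|u+a\|_f$.
- By the uncertainty principle, a nonzero real function with at most $s$ Fourier coefficients is nonzero on at least a $1/s$ fraction of inputs. So nonzero influences of an $s$-sparse function are at least $1/s$, and distinct $s$-sparse functions are $1/(2s)$-far.
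- In a space of dimension at most $D$, any $m\ge D+\log(1/\beta)$ independent uniform vectors span, except with probability $\beta$.

We also use three published results.

**Lemma 2.1** (Gopalan et al. (2011); Bernasconi & Codenotti (1999)). *The Fourier coefficients of an $s$-sparse Boolean function are integer multiples of $2^{-\lceil\log s\rceil}$. Its degree over $\mathbb F_2$ is at most $\ell$.*

**Lemma 2.2** (Haviv & Regev (2016), Theorem 1.1). *At most $2^{O(ds\ell\tau)}$ $s$-sparse Boolean functions on $\mathbb F_2^d$ lie within distance $\tau$ of any given function.*

**Lemma 2.3** (Chakraborty et al. (2021), Lemma 2.2 and Corollary 5.6 of the arXiv version, refining Chattopadhyay et al. (2019)). *Let $g$ be Boolean of $\mathbb F_2$-degree at most $D$, and let $\alpha_1,\dots,\alpha_m$ be linearly independent. Then $\sum_i|\widehat g(\alpha_i)|=O(D\cdot\Pr[g=-1])$.*

The following union bound is the one used by Haviv & Regev (2016).

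**Lemma 2.4.** *Let $\mathcal H$ be a finite family of functions on a finite set, and let $h^*$ be any function on that set. Suppose that for every $\tau\ge\delta$, at most $2^{Q\tau}$ members of $\mathcal H$ are within distance $2\tau$ of $h^*$. Draw $q\ge Q+\delta^{-1}\log(2/\beta)$ uniform points. Except with probability $\beta$, every member that agrees with $h^*$ on these points is within distance $\delta$ of $h^*$.*

*Proof.* Let $\tau=2^i\delta$. Some member at distance in $(\tau,2\tau]$ survives with probability at most $2^{(Q-q)\tau}\le(\beta/2)^{2^i}$. Sum over $i\ge0$. □

## 3 Upper bound for implicit sensing

### 3.1 Proof outline of Theorem 1.1

We approach $K_f$ through a chain of increasingly flat subspaces. Modulo $K_f$, only $2^{\widetilde O(\sqrt{s\delta})}$ directions have influence at most $\delta$. This has two consequences:

- A $\Delta$-flat subspace is spanned, modulo $K_f$, by $\widetilde O(\sqrt{s\Delta})$ random vectors.
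- Given a model of $f$, locating vectors in the model up to influence $\delta$ costs $\widetilde O(\sqrt{s/\delta})$ queries per vector.

So passing from flatness $\Delta$ to flatness $\delta$ should cost $\widetilde O(s\sqrt{\Delta/\delta})$. Going from $1$ to $1/(2s)$ in $k$ equal ratios gives the theorem.

Two obstacles remain. First, we cannot afford to learn $f^*$ and use it as the model (Theorem 1.4). Instead, we learn a restriction of $f$ to $O(\log s)$ dimensions and build the most general function with the same four-term additive relations in its spectrum.

Second, an approximation to a linear map does not determine its kernel. However, the error has low rank, and we can find a flat subspace containing its range within the same round.

### 3.2 Proof of Theorem 1.1

The next lemma describes one round. We prove it in Section 3.3.

**Lemma 3.1.** *Let $1/(2s)\le\delta\le\Delta\le1$. The one-round algorithm **Refine**$(V,\Delta,\delta)$ makes $\widetilde O(s\sqrt{\Delta/\delta})$ queries, each uniformly distributed on $\mathbb F_2^n$. It returns subspaces $V'\subseteq W\subseteq V$, where $W$ is chosen before the queries are made. If $f$ is $s$-sparse and $V$ is $\Delta$-flat, then except with probability $1/(100\ell)$,*
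$$W+K_f=V+K_f,\qquad W\cap K_f\subseteq V',\qquad V'\text{ is }\delta\text{-flat}.$$

**Algorithm 1: FindComplement**

**Input:** number of rounds $k$, accuracy $\delta\in[1/(2s),1]$

1. Replace $k$ by $\min\{k,\lfloor\ell\rfloor\}$, and set $V_0=\mathbb F_2^n$.
2. For $j=1,\dots,k$, let $(W_j,V_j)$ be the pair $(W,V')$ returned by **Refine**$(V_{j-1},\delta^{(j-1)/k},\delta^{j/k})$. Choose $Y_j$ with $W_j=Y_j\oplus V_j$.
3. Return $Y=Y_1\oplus\dots\oplus Y_k$.

**Lemma 3.2.** *Algorithm 1 makes $\widetilde O(s\,\delta^{-1/(2k)})$ queries, each uniformly distributed. If $f$ is $s$-sparse, then with probability at least $0.99$ the subspace $Z=V_k+K_f$ is $\delta$-flat and $\mathbb F_2^n=Y\oplus Z$.*

*Proof.* There are at most $\ell$ calls, each with $\widetilde O(s\,\delta^{-1/(2k)})$ queries. Step 1 is harmless because $\delta^{-1/(2\lfloor\ell\rfloor)}\le2$.

Suppose all calls succeed. If $y\in Y_j$ and $v\in V_j$ satisfy $y+v\in K_f$, then $y+v\in W_j\cap K_f\subseteq V_j$, so $y=0$. Hence
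$$V_{j-1}+K_f=W_j+K_f=Y_j\oplus(V_j+K_f).$$
Induction on $j$ gives the decomposition. Adding a period does not change influence, so $Z$ is $\delta$-flat. □

*Proof of Theorem 1.1.* Take $\delta=1/(2s)$. Nonzero influences are at least $1/s$, so $Z=K_f$. Thus $Y$ is a complement of $K_f$, and $\dim Y=\dim f$.

The samples need no extra round. The space $Y_1\oplus\dots\oplus Y_{k-1}\oplus W_k=Y\oplus V_k$ is known before the last batch. Add $\lambda$ independent uniform points $x$ of this space to that batch. Afterwards write $x=y+v$ with $y\in Y$ and $v\in V_k\subseteq K_f$. Output the coordinates of $y$ together with $f(x)=f(y)$. □

### 3.3 Proof of Lemma 3.1

We first count the directions of low influence. The bound is an analogue of the estimate $\dim f=O(\sqrt{s\Pr[f=-1]}\log s)$ of Chakraborty et al. (2021).

**Lemma 3.3.** *Put $\rho(\delta)=C\ell^2\sqrt{s\delta}$, for a large absolute constant $C$. For every $s$-sparse Boolean $F$ and every $\delta>0$, the set $\{a:\|a\|_F\le\delta\}$ is a union of at most $2^{\rho(\delta)}$ cosets of $K_F$. In particular, a $\delta$-flat subspace has dimension at most $\rho(\delta)$ modulo $K_F$.*

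*Proof.* Let $\nu(\delta)$ be the number of cosets. It equals $1$ when $\delta<1/s$, so assume $\delta\ge1/s$. Put $\theta=\frac12\sqrt{\delta/s}$ and $H=\{\alpha:|\widehat F(\alpha)|\ge\theta\}$. For $a$ with $\|a\|_F\le\delta$, put
$$H_a=\{\alpha\in H:\langle\alpha,a\rangle=1\}.$$

Let $g(x)=-1$ if $F(x)=1$ and $F(x+a)=-1$, and let $g(x)=1$ otherwise. Then $g$ has $\mathbb F_2$-degree at most $2\ell$, and $\Pr[g=-1]\le\delta/2$. Moreover,
$$F(x)-F(x+a)=g(x+a)-g(x),$$
so $\widehat F(\alpha)=-\widehat g(\alpha)$ whenever $\langle\alpha,a\rangle=1$. By Lemma 2.3, a maximal independent subset of $H_a$ has size $O(\ell\delta/\theta)=O(\ell\sqrt{s\delta})$.

This subset determines $H_a$: an element of $H$ lies in $H_a$ exactly when it is a sum of an odd number of elements of the subset. So there are at most $(s+1)^{O(\ell\sqrt{s\delta})}$ possible sets $H_a$.

If $H_a=H_{a'}$, then $a+a'$ is orthogonal to $H$, so $\|a+a'\|_F\le s\theta^2=\delta/4$. Therefore
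$$\log\nu(\delta)\le O(\ell^2\sqrt{s\delta})+\log\nu(\delta/4).$$
Summing the geometric series proves the lemma. □

Next we build the model. It adapts the universal ambient group of a set under Freiman isomorphism (Tao & Vu (2006), Chapter 5).

Let $S=\mathrm{supp}(\widehat f)$. Call a linear map $A:\mathbb F_2^d\to\mathbb F_2^n$ *faithful* if $A^{T}$ sends no nonzero element of $S+S+S+S$ to zero. A uniformly random $A$ is faithful except with probability $s^42^{-d}$.

Fix $z\in\mathbb F_2^n$, and let $f_0(u)=f(z+Au)$ and $S_0=\mathrm{supp}(\widehat{f_0})$. The following objects can be computed from $f_0$ alone:
$$\mathcal C=\{\sigma\in\mathbb F_2^{S_0}:\ \sigma_{\xi_1}+\dots+\sigma_{\xi_4}=0\text{ whenever }\xi_1+\dots+\xi_4=0\},$$
$$F(\sigma)=\sum_{\xi\in S_0}\widehat{f_0}(\xi)(-1)^{\sigma_\xi}\quad(\sigma\in\mathcal C),\qquad Ju=(\langle\xi,u\rangle)_{\xi\in S_0}\in\mathcal C\quad(u\in\mathbb F_2^d).$$

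**Lemma 3.4.** *Let $f$ be $s$-sparse and Boolean, and let $A$ be faithful.*

1. *$F$ is an $s$-sparse Boolean function on the vector space $\mathcal C$, and $K_F=\{0\}$.*
2. *For all $\sigma,\sigma'\in\mathcal C$, we have $\Pr_u[F(Ju+\sigma)\ne F(Ju+\sigma')]=\|\sigma+\sigma'\|_F$.*
3. *There is a linear map $\Lambda:\mathbb F_2^n\to\mathcal C$ with $f(z+Au+x)=F(Ju+\Lambda x)$ and $\|\Lambda x\|_F=\|x\|_f$. In particular, $\ker\Lambda=K_f$.*

*Proof.* Expand the square:
$$F(\sigma)^2=\sum_{\zeta}\ \sum_{\xi+\xi'=\zeta}\widehat{f_0}(\xi)\widehat{f_0}(\xi')(-1)^{\sigma_\xi+\sigma_{\xi'}}.$$
For $\sigma\in\mathcal C$, the sign is constant in each inner sum, and it is $+1$ when $\zeta=0$. Without the sign, the inner sum is the coefficient of $f_0^2=1$ at $\zeta$. So $F^2=1$.

The functionals $\sigma\mapsto\sigma_\xi$ are distinct on $\mathcal C$, because they are distinct on the image of $J$. Hence the definition of $F$ is its Fourier expansion, and
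$$\|\sigma\|_F=\sum_{\sigma_\xi=1}\widehat{f_0}(\xi)^2.$$
This proves part 1. Part 2 follows from Parseval's identity in the variable $u$.

Since $S+S\subseteq S+S+S+S$, the map $A^T$ is injective on $S$. Thus $S_0=A^TS$ and $\widehat{f_0}(A^T\alpha)=\widehat f(\alpha)\chi_\alpha(z)$ for $\alpha\in S$. Define $(\Lambda x)_{A^T\alpha}=\langle\alpha,x\rangle$. Faithfulness gives $\Lambda x\in\mathcal C$, and both identities in part 3 follow by substitution. □

Step 6 below adapts the randomized range finder of numerical linear algebra (Halko et al. (2011)).

**Algorithm 2: Refine**

**Input:** a subspace $V$ and numbers $\Delta\ge\delta$

**Parameters:** Let $\beta=1/(300\ell^2)$ and $d=\lceil\log(s^4/\beta)\rceil$. Let $\delta_0=\Delta$ and $\delta_i=2^{-i}\delta$ for $i\ge1$. Let $I$ be the least $i\ge1$ with $\delta_i<1/s$. For $1\le i\le I$, put
$$m_i=\lceil\rho(\delta_{i-1})+\log(1/\beta)\rceil,\qquad q_i=\Big\lceil\tfrac{2}{\delta_i}\big(m_i\,\rho(2\delta_i)+\log(2/\beta)\big)\Big\rceil .$$

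1. Choose independent uniform linear maps $B_1:\mathbb F_2^{m_1}\to V$ and $P_i:\mathbb F_2^{m_{i+1}}\to\mathbb F_2^{m_i}$ for $i<I$. Put $B_{i+1}=B_iP_i$ and $W=\operatorname{im}B_1$.
2. Choose $A:\mathbb F_2^d\to\mathbb F_2^n$ and $z\in\mathbb F_2^n$ uniformly.
3. Query $f(z+Au)$ at $O(ds\ell)$ uniform points $u$. In the same batch, for each $i$, query $f(z+Au+B_ic)$ at $q_i$ uniform pairs $(u,c)$.
4. Take $f_0$ to be an $s$-sparse Boolean function consistent with the first set of answers. Construct $\mathcal C$, $F$ and $J$.
5. For each $i$, let $\widetilde L_i:\mathbb F_2^{m_i}\to\mathcal C$ be the first linear map, in a fixed order, such that $F(Ju+\widetilde L_ic)$ matches the $q_i$ corresponding answers.
6. Put $U=\sum_{i<I}\operatorname{im}(\widetilde L_iP_i+\widetilde L_{i+1})$.
7. Return $W$ and $V'=\{B_1c:\widetilde L_1c\in U\}$. If Step 4 or 5 has no solution, return $V'=W$.

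*Proof of Lemma 3.1.* Every query is uniform because $z$ is. We have $I\le\ell$ and $\delta_I\ge1/(4s)$. So $q_1=\widetilde O(s\sqrt{\Delta/\delta})$, and $q_i=\widetilde O(s)$ for $i\ge2$. This gives the query bound.

**The model is correct.** Each of the following holds except with probability $\beta$:

- $W+K_f=V+K_f$, by Lemma 3.3 and the choice of $m_1$.
- $A$ is faithful.
- Step 4 finds the true $f_0$, by Lemma 2.2 and Lemma 2.4 with distance $1/(4s)$.

From now on we analyze Steps 5–7 with a faithful $A$ and the true $f_0$.

**The errors are flat.** Put $L_i=\Lambda B_i$ and $E_i=L_i+\widetilde L_i$. For a linear map $L:\mathbb F_2^{m_i}\to\mathcal C$, let $h_L(u,c)=F(Ju+Lc)$. By Lemma 3.4, the $q_i$ answers are values of $h_{L_i}$, and
$$\mathrm{dist}(h_L,h_{L_i})=\mathbb E_c\|(L+L_i)c\|_F .$$
If this distance is at most $2\tau$, the image of $L+L_i$ is $4\tau$-flat. Applying Lemma 3.3 to each column leaves at most $2^{m_i\rho(4\tau)}$ choices of $L$.

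For $\tau\ge\delta_i/2$ we have $\rho(4\tau)\le(2/\delta_i)\rho(2\delta_i)\,\tau$. So Lemma 2.4 applies with distance $\delta_i/2$. Except with probability $\beta$, the image of $E_i$ is $\delta_i$-flat. In that case $\operatorname{rank}E_i\le\rho(\delta_i)$. Also $E_I=0$, because $\delta_I<1/s$ and $K_F=\{0\}$.

**The range of the error is found.** The map $P_i$ is independent of $E_i$. So the $m_{i+1}$ columns of $E_iP_i$ are independent and uniform in $\operatorname{im}E_i$, and they span it except with probability $\beta$. Since $L_{i+1}=L_iP_i$,
$$\widetilde L_iP_i+\widetilde L_{i+1}=E_iP_i+E_{i+1}.\tag{1}$$
Downward induction from $E_I=0$ gives $\operatorname{im}E_i=\operatorname{im}(E_iP_i)\subseteq U$ for all $i<I$. Equation (1) also gives $U\subseteq\sum_i\operatorname{im}E_i$. Since $\sum_{i\ge1}\delta_i\le\delta$, the space $U$ is $\delta$-flat.

**Conclusion.** Because $\operatorname{im}E_1\subseteq U$, we have $\widetilde L_1c\in U$ exactly when $L_1c\in U$. Therefore
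$$V'=\{w\in W:\Lambda w\in U\}.$$
By Lemma 3.4, this space contains $W\cap K_f$ and is $\delta$-flat. The total failure probability is at most $(2I+2)\beta\le1/(100\ell)$. □

## 4 Lower bound for implicit sensing

We begin with a bound that holds for any number of rounds. It is the reduction of [IS, Section 4], applied to dimension in place of sparsity.

**Lemma 4.1.** *For some $r$ and some $n=O(\sqrt s)$, it takes $\Omega(s)$ queries to distinguish $\mathcal P_{s,r}$ from $s$-sparse functions that are $1/4$-far from every function of dimension at most $r$.*

*Proof.* We may assume $s\ge256$. Let $T$ be the largest power of two with $T^2\le s$, and put $r=T/2$. For a $T\times T$ matrix $C$, define
$$g_C(x,y)=(-1)^{(Cx)_y},\qquad x\in\mathbb F_2^T,\ y\in\mathbb F_2^{\log T}.$$
This Maiorana–McFarland function is $T^2$-sparse. If $\operatorname{rank}C=T/4$, then $\dim g_C\le T/4+\log T\le r$.

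Now let $C$ be invertible, and let $g$ have dimension at most $r$. The periods of $g$ of the form $(a,0)$ make up a space of dimension at least $T/2$. A subspace of dimension $D$ contains a vector of weight at least $D$, so $Ca$ has weight at least $T/2$ for one of these periods. That direction has influence at least $1/2$ on $g_C$. Hence $\mathrm{dist}(g_C,g)\ge1/4$.

Since $g_{A+B}=g_Ag_B$, two players holding $A$ and $B$ can simulate a query with two bits. Sherstov & Storozhenko (2024) show that distinguishing $\operatorname{rank}(A+B)=T$ from $\operatorname{rank}(A+B)=T/4$ needs $\Omega(T^2)$ bits of public-coin communication. □

We do not use the sparsity estimate $\operatorname{rank}(C)\cdot T$ of [IS, Lemma 4.2], which does not hold as stated. Any $C$ with distinct rows gives sparsity exactly $T^2$, and such a matrix can have rank $\log T$.

To capture rounds, we stack $k+1$ addressing functions of equal sparsity and decreasing dimension. Each layer is a linear image of an addressing function with AND targets, a family used by Chakraborty et al. (2021).

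**Definition 4.2.** Let $R\ge2$ and $T$ be powers of two, and let $\kappa$ be the least power of two with $\kappa\ge k+1$. For $0\le j\le k$, define $T_j$ and $b_j$ by
$$T_j=T/R^j,\qquad 2^{b_j}=16R^{2j}.$$
Assume $T\ge 2$ and $T_k\ge300\log T$. Put
$$M=\sum_{j<k}T_jb_j,\qquad N=M+\tfrac34T_kb_k.$$

*Layer* $j$ has $T_j$ *cells*. Each cell $t$ of layer $j$ holds a linear map $L_t:\mathbb F_2^N\to\mathbb F_2^{b_j}$.

An address $y$ has $\log(\kappa T)$ bits. Its first $\log\kappa$ bits give a number $j$. If $j\le k$, its next $\log T_j$ bits select a cell of layer $j$. Set $f(y,x)=-1$ if $y$ selects a cell $t$ with $L_tx=0$, and set $f(y,x)=1$ otherwise.

Under $\mathcal D_{\rm no}$, the maps are independent and uniform. Under $\mathcal D_{\rm yes}$, we pick a uniform $v\ne0$, and then pick the maps independently and uniformly subject to $L_tv=0$.

We have $4T\le N\le T\sum_{m\ge0}(4+2m)2^{-m}=12T$, and $f$ has $n_0=N+\log(\kappa T)$ variables. Each cell contributes the indicator of an affine subspace of codimension at most $\log(\kappa T_j)+b_j$. So the sparsity of $f$ is at most
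$$1+\sum_j\kappa T_j^22^{b_j}\le17\kappa^2T^2 .$$
Under $\mathcal D_{\rm yes}$, the vector $(0,v)$ is a period, so $\dim f\le n_0-1$.

**Lemma 4.3.** *With probability at least $0.99$, a function drawn from $\mathcal D_{\rm no}$ is $1/(256\kappa R^{2k})$-far from every function of dimension at most $n_0-1$.*

*Proof.* A function of dimension at most $n_0-1$ has a nonzero period. So it suffices to show that every nonzero direction $(a,v)$ has influence at least $1/(128\kappa R^{2k})$ on $f$.

**Case $a\ne0$.** Except with probability $4T^22^{2b_k-N}$, the joint map $(L_t,L_{t'})$ is surjective for all distinct cells $t,t'$. Let $y$ select a cell $t$ of layer $0$. Then $y+a$ selects a different cell or no cell. So $f(y+a,x+v)=1$ on at least $15/16$ of $\ker L_t$, which has density $1/16$. The influence is therefore at least $1/(32\kappa)$.

**Case $a=0$.** Give each cell $t$ of layer $j$ the weight $w_t=R^{k-j}$. Let $\Sigma_v$ be the total weight of the cells with $L_tv\ne0$. Such a cell contributes at least
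$$\frac{2\cdot2^{-b_j}}{\kappa T_j}=\frac{w_t}{8\kappa TR^k}$$
to the influence. It therefore suffices to show that $\Sigma_v\ge T_k/16$ for all $v\ne0$.

For fixed $v\ne0$, the vectors $L_tv$ are independent and uniform. A layer whose cells have weight $w$ has $wT_k$ cells. Writing $j(t)$ for the layer of $t$, we get
$$\mathbb E\,4^{-b_k\Sigma_v}\le\prod_t2^{-b_{j(t)}}(1+16^{-w_t})\le2^{-M-T_kb_k}\exp\Big(T_k\sum_{w\ge1}w16^{-w}\Big)\le2^{-M-T_kb_k+T_k/8}.$$
By Markov's inequality and a union bound over $v$, the failure probability is at most
$$2^N\cdot2^{T_kb_k/8}\cdot2^{-M-T_kb_k+T_k/8}=2^{-(b_k-1)T_k/8}.$$
The two failure probabilities sum to less than $0.01$. □

A query to $f$ amounts to asking whether $L_tx=0$. Call a positive answer a *hit*. Fix a deterministic algorithm and a transcript. Let $\mathcal L_t$ be the set of maps consistent with the answers at cell $t$, and write its density as $2^{-D_t}$. The inputs that produce this transcript form the product $\prod_t\mathcal L_t$. So under $\mathcal D_{\rm no}$, given the transcript, the maps are independent and uniform in the sets $\mathcal L_t$.

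The next lemma counts transcripts, extending an argument of Haviv & Regev (2016) to adaptive queries.

**Lemma 4.4.** *Let some cells hold independent uniform linear maps into $\mathbb F_2^b$, where $b\ge4$. Suppose a deterministic algorithm makes at most $h2^{b-3}$ queries to them, for an integer $h\ge1$.*

1. *Except with probability $2^{-h}$, the transcript lies in a fixed set of size at most $2^{(b-1)h}$.*
2. *Except with probability $2^{1-h}$, we have $\sum_tD_t\le bh$.*

*Proof.* Call a query $(t,x)$ *fresh* if $x$ is outside the span of the earlier hits at $t$. Other queries are always hits. So the transcript is determined by the times of the fresh hits. With $q=h2^{b-3}$, the number of sets of at most $h$ times is at most $(eq/h)^h\le2^{(b-1)h}$.

Prescribing the times of the first $h$ fresh hits determines those queries. They are linearly independent within each cell, so they all hit with probability $2^{-bh}$. Hence there are at least $h$ fresh hits with probability at most $2^{-h}$. This proves part 1.

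A transcript occurs with probability $2^{-\sum_tD_t}$. So the transcripts from part 1 with $\sum_tD_t>bh$ have total probability at most $2^{-h}$. □

For the next two lemmas, all algorithms are deterministic and make at most
$$q^*=\frac{RT^2}{32\,b_k}$$
queries. Probabilities refer to $\mathcal D_{\rm no}$ unless stated otherwise.

Call a cell $t$ of layer $j\ge1$ *light* if $D_t\le T_{j-1}/16$. Fix the maps outside layer $j$, and apply Lemma 4.4 with $h=\lfloor T_jT_{j-1}/(32b_j)\rfloor$. Since $T_j\ge32b_j$, we have $h\ge T_{j-1}$ and $h2^{b_j-3}\ge q^*$. Hence
$$\Pr[\text{fewer than half the cells of layer }j\text{ are light}]\le2^{1-T_{j-1}}.\tag{2}$$

Say that $v\ne0$ is *exposed* at a cell $t$ of layer $j$ if
$$\Big|2^{b_j}\Pr_{L\in\mathcal L_t}[Lv=0]-1\Big|>\frac1{20T}.$$
The quantity inside the absolute value equals $\sum_{\xi\ne0}\mathbb E_{L\in\mathcal L_t}(-1)^{\langle\xi,Lv\rangle}$. Distinct pairs of nonzero vectors $(\xi,v)$ give distinct characters of $L$. By Cauchy–Schwarz and Parseval, the squares of these quantities sum over $v$ to at most $2^{b_j+D_t}$. Also $400T^22^{b_j}\le6400T^4\le2^{T_k/16}$. Therefore
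$$\text{at most }2^{T_{j-1}/8}\text{ vectors are exposed at a light cell of layer }j.\tag{3}$$

Let $\mathcal K_j$ be the set of nonzero vectors killed by every map in layers $0,\dots,j$. Call a run *$j$-good* if at least half the cells of layer $j$ are light, and no vector of $\mathcal K_{j-1}$ is exposed at a light cell of layer $j$.

The following round elimination is in the spirit of pointer chasing (Nisan & Wigderson (1993)), with kernel vectors in the role of pointers.

**Lemma 4.5.** *Consider an algorithm with $j$ rounds.*

*(a) If $0\le j\le k$ and the algorithm outputs a set $X$ of at most $2^{T_j/8}$ vectors, then $\Pr[X\cap\mathcal K_j\ne\emptyset]\le2^{-T_j/2}$.*

*(b) If $1\le j\le k$, its run is $j$-good except with probability $(T_j+1)2^{-T_j}$.*

*Proof.* For $j=0$ the set $X$ is fixed, and the probability in (a) is at most $2^{T/8}2^{-4T}$.

We show that (a) for $j-1$ implies (b) for $j$. Fix a cell $t$ of layer $j$ and a value of $L_t$. Let $X_t$ be the set of vectors exposed at $t$ if $t$ is light, and let it be empty otherwise.

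The set $X_t$ can be computed in $j-1$ rounds. Run the first $j-1$ rounds and compute the queries of round $j$, answering all queries to $t$ from the fixed value of $L_t$. The other answers of round $j$ do not affect $\mathcal L_t$.

Conditioning on $L_t$ does not change the distribution of the other maps, and $\mathcal K_{j-1}$ does not involve $L_t$. By (3) and (a), the set $X_t$ meets $\mathcal K_{j-1}$ with probability at most $2^{-T_{j-1}/2}\le2^{-T_j}$. Summing over $t$ and adding (2) proves (b).

Now we show that (b) for $j$ implies (a) for $j$. Condition on the transcript and on layers $0,\dots,j-1$. This fixes $X$, fixes $\mathcal K_{j-1}$, and determines whether the run is $j$-good.

Suppose it is, and let $v\in X\cap\mathcal K_{j-1}$. The light cells of layer $j$ kill $v$ independently, each with probability at most $2\cdot2^{-b_j}\le1/8$. So $X$ meets $\mathcal K_j$ with conditional probability at most $2^{T_j/8}8^{-T_j/2}\le2^{-T_j}$. The total probability is at most $(T_j+2)2^{-T_j}\le2^{-T_j/2}$. □

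**Lemma 4.6.** *The transcripts of a $k$-round algorithm under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ are within total variation distance $0.11$.*

*Proof.* Let $\omega$ consist of the transcript together with all maps in layers $0,\dots,k-1$. The density of $\mathcal D_{\rm yes}$ with respect to $\mathcal D_{\rm no}$ is
$$\frac1{2^N-1}\sum_{v\ne0}\prod_t2^{b_{j(t)}}\mathbf 1[L_tv=0].$$
Taking its conditional expectation gives
$$\frac{\Pr_{\rm yes}[\omega]}{\Pr_{\rm no}[\omega]}=\frac{2^M}{2^N-1}\sum_{v\in\mathcal K_{k-1}}\ \prod_{t\text{ in layer }k}2^{b_k}\Pr_{L\in\mathcal L_t}[Lv=0].$$

Suppose $\omega$ is $k$-good, and let $H\le T_k/2$ cells of layer $k$ be non-light. For each $v$ in the sum, the light cells contribute a factor of at least $(1-\frac1{20T})^{T_k}\ge0.95$.

With these factors removed, the sum is $2^{b_kH}$ times the conditional expected number of vectors in $\mathcal K_{k-1}$ killed by all non-light cells. These vectors are the nonzero solutions of $M+b_kH$ homogeneous linear equations. So there are always at least $2^{N-M-b_kH}-1$ of them. The ratio is therefore at least
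$$0.95\,(1-2^{M+b_kH-N})\ge0.95\,(1-2^{-T_kb_k/4})\ge0.9 .$$
By Lemma 4.5(b), $\omega$ is $k$-good with probability at least $0.99$ under $\mathcal D_{\rm no}$. The distance is thus at most $0.1+0.01$. □

### 4.1 Proof of Theorem 1.2

We prove a stronger statement.

**Proposition 4.7.** *Let $0<\epsilon\le1/4$, $\mu=\min\{s,1/\epsilon\}$ and $n\ge C\sqrt s$. For some $r$, every $k$-round $\epsilon$-tester for $\mathcal P_{s,r}$ makes $\Omega(s+s\mu^{1/(2k)}/\log^5s)$ queries. This holds even if the input is promised to be $s$-sparse.*

*Proof.* Adding dummy variables preserves sparsity and dimension. It also preserves the distance to dimension at most $r$, as one sees by fixing the dummy variables. So it suffices to use $O(\sqrt s)$ variables.

Lemma 4.1 gives the bound $\Omega(s)$. This is enough when $k>\log s$. It is also enough when
$$2^k>\frac{\sqrt\mu}{5100\log^2s},$$
since then $\mu^{1/(2k)}=O(\log^2s)$.

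Otherwise, let $R\ge2$ be the largest power of two with $R^k\le\sqrt\mu/(5100\log^2s)$. Let $T$ be the largest power of two with $17\kappa^2T^2\le s$. Since $\kappa\le2\log s$, we have $T\ge\sqrt s/(17\log s)$. It follows that
$$T_k\ge300\log T\qquad\text{and}\qquad256\kappa R^{2k}\le1/\epsilon.$$

Take $r=n_0-1$. By Lemma 4.3, a tester's acceptance probabilities under the two distributions differ by at least $1/3-0.01$. Fixing its coins and applying Lemma 4.6 shows that it makes more than $q^*$ queries. Finally,
$$R=\Omega(\mu^{1/(2k)}/\log^2s),\qquad T^2=\Omega(s/\log^2s),\qquad b_k=O(\log s).$$
Hence $q^*=\Omega(s\mu^{1/(2k)}/\log^5s)$. Choose whichever of the two values of $r$ gives the larger bound. □

An algorithm that computes $\dim f$ is a tester under this promise. Taking $\epsilon=1/(2s)$ proves Theorem 1.2.

## 5 Testing and implicit learning

### 5.1 Proof of Theorem 1.3

To remove the promise of sparsity we use an auxiliary check, proved in Appendix A.

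**Lemma 5.1.** *Let $0<\eta\le1/(100s)$. There is a one-round algorithm with $O(s\ell\log(1/\eta)+1/\eta)$ queries that accepts every $s$-sparse Boolean function. It rejects with probability at least $0.9$ if $f$ is at distance more than $\eta$ from all of them.*

*Upper bound.* Put $\delta=\max\{\epsilon/2,1/(2s)\}$. Suppose Algorithm 1 succeeds on an $s$-sparse function $g$. Then $\dim Y\le\dim g$, because $Z\supseteq K_g$.

We claim that $g$ is within distance $\epsilon/2$ of $\mathcal P_{s,\dim Y}$. For $z_0\in Z$, define $g_{z_0}(y+z)=g(y+z_0)$, where $y\in Y$ and $z\in Z$. This function lies in $\mathcal P_{s,\dim Y}$, and
$$\mathbb E_{z_0}\,\mathrm{dist}(g,g_{z_0})=\mathbb E_{a\in Z}\|a\|_g .$$
The right side is at most $\delta$, and it is zero if $\delta=1/(2s)$. This proves the claim.

Let $q$ be the number of queries of Algorithm 1, and put $\eta=\min\{\epsilon/4,\,1/(100q),\,1/(100s)\}$. The tester runs Algorithm 1 on $f$, and runs the check of Lemma 5.1 during the first round. It accepts if the check accepts and $\dim Y\le r$. It has the stated query complexity, and it accepts members of $\mathcal P_{s,r}$ with probability at least $0.99$.

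Let $f$ be $\epsilon$-far from $\mathcal P_{s,r}$. If no $s$-sparse Boolean function is within distance $\eta$ of $f$, the check rejects with probability at least $0.9$.

Otherwise, let $g$ be such a function. Each query is uniform, so the runs on $f$ and on $g$ coincide except with probability $q\eta\le0.01$. If they coincide and the run on $g$ succeeds, then $f$ is within distance $3\epsilon/4$ of $\mathcal P_{s,\dim Y}$. This forces $\dim Y>r$.

*Lower bound.* Given Proposition 4.7, it remains to prove $\Omega(1/\epsilon)$ when $\epsilon\le1/(6s)$. Flip the constant function $1$ on a random coset of a subspace of density in $[\epsilon,2\epsilon)$. Distinct $s$-sparse functions are $1/(2s)$-far, so the result is $\epsilon$-far from all of them. Finding a flipped point takes $\Omega(1/\epsilon)$ queries. □

**Remark 5.2 (one property for all $k$).** At $\epsilon=1/(2s)$, the same $r$ works for every $k$. Let $s$ be large, and let $r=2^a$ be the power of two in $(\sqrt s/8,\sqrt s/4]$.

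For $1\le p\le r$, let $\varphi:\mathbb F_2^a\to\{0,e_1,\dots,e_p\}\subseteq\mathbb F_2^p$ take each value $e_i$ exactly once. The function $g_p(x',y')=(-1)^{\langle x',\varphi(y')\rangle}$ has dimension $a+p$ and sparsity at most $s/8$.

Take the hard instances $f$ of Proposition 4.7 for sparsity $cs$, where $c$ is a small constant, and let $r'$ be their dimension threshold. Use one new bit to select between $f$ and $g_p$, on disjoint variables. The result is $s$-sparse and has dimension $\dim f+a+p+1$. Choosing $p=r-r'-a-1$ moves the threshold to $r$. Any $s$-sparse function outside $\mathcal P_{s,r}$ is $1/(2s)$-far from it. So this one property has $k$-round complexity $\widetilde\Theta(s^{1+1/(2k)})$ for all $k$.

### 5.2 Proof of Theorem 1.4

For the upper bound, use Theorem 1.1 with $k=1$ to draw $\widetilde O(s^{3/2})$ coset samples. Since $\dim f\le\rho(1)$, they determine $f^*$ by Lemmas 2.2 and 2.4.

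For the lower bound, let $T$ be the largest power of two with $34T^2\le s$, and put $2^b=16T^2$. For a uniform linear map $L:\mathbb F_2^T\to\mathbb F_2^b$, define a function of $n=1+\log T+T$ variables by
$$f_L(0,y,x)=(-1)^{x_y},\qquad f_L(1,y,x)=1-2\cdot\mathbf 1[Lx=0].$$
It is $s$-sparse, and $L$ is surjective except with probability $2^{b-T}$.

For surjective $L$, the coefficients of magnitude at least $1/(4T)$ are exactly those at the frequencies $(\ast,\ast,e_i)$ and $(\ast,0,0)$. This set does not depend on $L$, spans $\mathbb F_2^n$, and has size at most $4T^2$.

If $f_{L'}=f_L\circ A$ with $L,L'$ surjective and $A$ invertible, then $A^T$ permutes this set. There are at most $(4T^2)^n$ such maps $A$. Each function $f_L$ arises from at most $2^{b^2}$ surjective maps. So any fixed output is correct for a set of surjective $L$ of probability at most
$$(4T^2)^n\,2^{b^2-bT}=2^{-2T+O(\log^2T)}.$$

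Apply Lemma 4.4(1) with $h=\lfloor T/b\rfloor$. Except with probability $2^{-h}$, a deterministic algorithm with $h2^{b-3}$ queries gives one of at most $2^T$ outputs. It therefore succeeds with probability $o(1)$. By averaging, randomized algorithms also need more than $h2^{b-3}=\Omega(s^{3/2}/\log s)$ queries. □

## References

[IS] Anonymous. Implicit sensing for Fourier sparse Boolean functions. Manuscript under double-blind review.

Anna Bernasconi and Bruno Codenotti. Spectral analysis of Boolean functions as a graph eigenvalue problem. *IEEE Transactions on Computers*, 48(3), 1999.

Clément Canonne and Tom Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27, 2018. arXiv:1702.05678.

Sourav Chakraborty, Nikhil Mande, Rajat Mittal, Tulasimohan Molli, Manaswi Paraashar, and Swagato Sanyal. Tight Chang's-lemma-type bounds for Boolean functions. In *FSTTCS*, 2021. arXiv:2012.02335.

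Eshan Chattopadhyay, Pooya Hatami, Shachar Lovett, and Avishay Tal. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. In *ITCS*, 2019.

Kenny Chen. Exponential quantum advantage in testing Fourier dimensionality. arXiv:2609.25816, 2026.

Parikshit Gopalan, Ryan O'Donnell, Rocco Servedio, Amir Shpilka, and Karl Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40(4), 2011.

Nathan Halko, Per-Gunnar Martinsson, and Joel Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

Ishay Haviv and Oded Regev. The list-decoding size of Fourier-sparse Boolean functions. *ACM Transactions on Computation Theory*, 8(3), 2016. arXiv:1504.01649.

Noam Nisan and Avi Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

Swagato Sanyal. Fourier sparsity and dimension. *Theory of Computing*, 15(11), 2019.

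Alexander Sherstov and Andrey Storozhenko. The communication complexity of approximating matrix rank. In *FOCS*, 2024.

Terence Tao and Van Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

Zekun Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.

## A The sparsity check (Proof of Lemma 5.1)

The proof combines the rounding of Fourier coefficients from Gopalan et al. (2011) with the restrict-and-learn method of Haviv & Regev (2016).

Let $d=\lceil C\log(1/\eta)\rceil$ for a large constant $C$. Choose a linear map $A:\mathbb F_2^d\to\mathbb F_2^n$ and a point $z$ uniformly. For any function $\phi$, write $\phi_0(u)=\phi(z+Au)$.

Query $f_0$ at $O(ds\ell+1/\eta)$ uniform points. Accept if some $s$-sparse Boolean function on $\mathbb F_2^d$ matches the answers. Sparse inputs are always accepted.

Now let $f$ be at distance more than $\eta$ from every $s$-sparse Boolean function. By Lemmas 2.2 and 2.4, it suffices to show that with probability at least $0.95$, no $s$-sparse Boolean function is within distance $\eta/2$ of $f_0$.

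Put $\gamma=2^{-\lceil\log s\rceil}$, $\tau=\gamma^2/200$ and $\Gamma=\{\alpha:|\widehat f(\alpha)|\ge\tau\}$, so that $|\Gamma|\le\tau^{-2}$. Define two real functions:

- $g$ is obtained by rounding each coefficient of $f$ to a nearest multiple of $\gamma$. Its spectrum lies in $\Gamma$.
- $\psi$ is the part of the Fourier expansion of $f$ outside $\Gamma$. It satisfies $\sum_\alpha\widehat\psi(\alpha)^4\le\tau^2$ and $\|\psi\|_\infty\le2/\tau$.

Consider three events:

1. $A^T$ sends no nonzero sum of at most four elements of $\Gamma$ to zero.
2. $\mathrm{dist}(f_0,g_0)\ge\mathrm{dist}(f,g)-\eta/2$.
3. Every Fourier coefficient of $\psi_0$ has magnitude at most $\gamma/4$.

For large $C$, the first fails with probability at most $0.01$ by a union bound. So does the second, by Chebyshev's inequality, since the points $z+Au$ are pairwise independent.

For the third, use the identity
$$\sum_\xi\widehat{\psi_0}(\xi)^4=\mathbb E_{u,a,b}\big[\psi_0(u)\psi_0(u+a)\psi_0(u+b)\psi_0(u+a+b)\big].$$
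If $a$ and $b$ are linearly independent, then $(z+Au,Aa,Ab)$ is a uniform triple. They are dependent with probability at most $3\cdot2^{-d}$. So the expectation of the sum is at most
$$\tau^2+3\cdot2^{-d}(2/\tau)^4\le2\tau^2.$$
By Markov's inequality, the third event fails with probability at most $512\tau^2/\gamma^4<0.02$.

Assume all three events, and suppose that an $s$-sparse Boolean $h$ has $\mathrm{dist}(f_0,h)\le\eta/2$. Since $A^T$ is injective on $\Gamma$, every $\xi$ satisfies
$$|\widehat h(\xi)-\widehat{g_0}(\xi)|\le\eta+\gamma/2+\gamma/4<\gamma .$$
Both coefficients are multiples of $\gamma$, so $h=g_0$.

By event 1, $A^T$ is injective on the spectrum of $g$ and on that of $g^2-1$. Since $g_0$ is $s$-sparse and $g_0^2=1$, it follows that $g$ is $s$-sparse and Boolean. Event 2 then gives $\mathrm{dist}(f,g)\le\eta$, a contradiction. □
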